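# Learning Few Categories out of Many: Bi-level Contextual Bandits That Share Only Category Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bi-level contextual bandit, arms are grouped into $N$ categories, and the reward of a category is the largest mean reward among its arms. This quantity is never observed. We show that modeling it can still reduce regret, even when the arm rewards of different categories are otherwise unrelated. Suppose that the arm sets are fixed in advance, that category rewards follow a kernel model of effective dimension $d$, that each category alone is a bandit problem of complexity $k$, and that some unknown set of $m$ categories contains an optimal arm in every round. Given $d,k,m$, our algorithm has expected regret $\widetilde{\mathcal O}(\sqrt{dkmT})$, which is polylogarithmic in $N$. Learning the categories separately gives $\widetilde{\mathcal O}(\sqrt{NkT})$. The algorithm opens $\widetilde{\mathcal O}(d)$ categories per round in expectation and corrects the bias of their pseudo rewards by multilevel sampling. We prove a lower bound that matches up to logarithms for affine category rewards and polynomially many categories, when $d$ and $k$ are at least logarithmic in $T$ and $dkm\le T$.

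## 1 Introduction

Contextual bandit algorithms learn to recommend from the rewards of their own recommendations (Li et al., 2010). With a large catalog, they need feedback on one arm to say something about many others. Kernel and neural methods obtain this from a single reward model for all arms (Valko et al., 2013; Zhou et al., 2020). If the catalog consists of many categories, each with its own reward model, the effective dimension of that single model grows with the number of categories. The guarantees are then vacuous until there has been time to learn every category.

Qi et al. (TMLR) proposed a bi-level formulation. They define the reward of a category as the best mean reward in it, model this as a function of a category representation, and fit the model to pseudo rewards supplied by the arm level. They argue for two benefits. Filtering saves computation, and it should also save samples, because whole categories can be dismissed without learning their arms. Their regret bound is comparable to that of a flat neural bandit, so it leaves the second benefit unproved.

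We ask how large this statistical benefit is. There are two obstacles. First, a pseudo reward is an estimated maximum, so it is biased, and extrapolation in dimension $d$ can multiply a bias by $\sqrt d$. Second, pseudo rewards are cheap only in categories that have already been learned. The available categories and their representations change from round to round, so the learner must keep reusing a small set of categories that it cannot choose in advance.

We address both obstacles with an algorithm called Panel-Bandit. Throughout, the arm sets are arbitrary but fixed before play. Our contributions are as follows.

**Problem Formulation and Proposed Framework**: We keep the category rewards of Qi et al. and assume nothing else that links different categories. Panel-Bandit learns a slowly growing random panel of categories. A fraction $4^{-\ell}$ of the panel is learned $2^\ell$ times more accurately, and these members correct the bias of the others.

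**Regret Analysis**: Let category rewards follow a kernel model of effective dimension $d$, let each category have complexity $k$, and let $m$ categories suffice for optimal play. With these three numbers as inputs, the expected regret is $\widetilde{\mathcal O}(\sqrt{dkmT})$ (Theorem 5.1). The hierarchy thus replaces $N$ by $dm$. The category-level function may even change in every round. A version holds for finite function classes of bounded eluder dimension (Theorem 5.3).

**Lower Bound**: The product $dkm$ is necessary up to logarithms, even for one fixed affine category-level function (Theorem 5.2). This holds with $4mT$ categories, when $d$ and $k$ are at least logarithmic in $T$ and $dkm\le T$. The cost of the category-level model therefore cannot be paid once and added to the cost of learning the optimal categories.

## 2 Related Works

The bound of Qi et al. has the form $\widetilde{\mathcal O}(\widetilde d\sqrt T+\sqrt{T\xi_R})$ for bounded parameter norm. Here $\widetilde d$ is the effective dimension of a collection that includes every pulled arm, and $\xi_R$ is a regression residual on the pseudo rewards. Neither is shown to become small because of the hierarchy. Hong et al. (2022) obtain gains from a known hierarchical prior, with a Bayes regret bound that has a term for every node. Sen et al. (2021) obtain regret logarithmic in the number of arms, given routing functions and rewards that are nearly constant on pruned subtrees.

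Our problem can also be viewed as selection among $N$ base learners. General selection methods pay a polynomial in $N$ (Agarwal et al., 2017; Pacchiano et al., 2020). Luo et al. (2022) pay a logarithm when the base learners act in a common linear bandit and can share feedback. Our learners are related only through their optimal values. Treating pseudo rewards as misspecified observations incurs the $\sqrt d$ amplification studied by Du et al. (2020), Lattimore et al. (2020) and Camilleri et al. (2021); see Maran & Szepesvári (2026) for recent refinements. We know of no earlier regret bound that is polylogarithmic in $N$ under our assumptions.

Several of our tools come from earlier work. Multilevel Monte Carlo is due to Heinrich (1998) and Giles (2008), and was used to debias stochastic optimization by Blanchet & Glynn (2015) and Asi et al. (2021). Separating scales to preserve independence follows Auer (2002) and Valko et al. (2013). Our weights combine ideas from online set cover (Alon et al., 2009) and online leverage sampling (Cohen et al., 2016). The estimator builds on the inverse-propensity form used by Camilleri et al. (2021), and the arm-level interface resembles KWIK learning (Li et al., 2008). The lower bound uses moment matching (Lepski et al., 1999) and nearly orthogonal features (Du et al., 2020).

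## 3 Problem Definition

There are $N\ge2$ categories and $T\ge2$ rounds. For each round $t$, an instance fixes in advance a nonempty set $\mathcal C_t\subseteq[N]$ of available categories. For each $c\in\mathcal C_t$ it also fixes a representation $\nu_{c,t}$ and a nonempty set $\mathcal X_{c,t}$ of at most $K$ arms. Categories may overlap.

The learner sees the representations. It *opens* some categories to see their arms, pulls one arm $x_t$, and observes
$$r_t=h_A(x_t)+\epsilon_t,\qquad h_A(x_t)\in[0,1].$$
Given $x_t$, the noise is centered, $1$-sub-Gaussian and independent of the past.

**Learning Objective.** Let $V_{c,t}=\max_{x\in\mathcal X_{c,t}}h_A(x)$ be the category reward, and let $V_t^*=\max_{c\in\mathcal C_t}V_{c,t}$. The regret is
$$R(T)=\sum_{t=1}^T\big(V_t^*-h_A(x_t)\big).$$
For $S\subseteq[N]$, put $\mathrm{gap}_t(S)=V_t^*-\max_{c\in S\cap\mathcal C_t}V_{c,t}$, or $1$ if the intersection is empty. We call $S$ *sufficient* if all these gaps vanish.

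**Assumption 1** (Category level). There is a known map $\phi$ into a Hilbert space, with one coordinate identically $1$, such that for every $t$
$$V_{c,t}=\langle\theta_t,\phi(\nu_{c,t})\rangle\quad\text{for all }c\in\mathcal C_t,$$
where $\theta_t$ is unknown and $\|\theta_t\|\le1$.

For constant $\theta_t$, this is Eq. 3 of Qi et al. with their function $h_C$ in a reproducing kernel Hilbert space (RKHS). The constant coordinate can always be appended, and a known norm bound can be absorbed into $\phi$.

**Assumption 2** (Arm level). For each category $c$ there are a known feature map $\psi_c$ and an unknown vector $\vartheta_c$ with $\|\vartheta_c\|\le1$, such that $h_A(x)=\langle\vartheta_c,\psi_c(x)\rangle$ on $\bigcup_t\mathcal X_{c,t}$.

Assumption 2 imposes no relation among the vectors $\vartheta_c$. We use it only to construct the arm-level learners of Subsec. 4.2.

**Notation.** We write $\delta=1/(8NT^4)$ and $\iota=\ln(1/\delta)$. The symbol $C$ denotes an absolute constant, and $\widetilde{\mathcal O}$ hides powers of $\log(KNT)$. Within a round we abbreviate $V_c=V_{c,t}$ and $\phi_c=\phi(\nu_{c,t})$.

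## 4 Proposed Framework

**Overview of Panel-Bandit.** Each round passes through scales $j=1,\dots,J$. At scale $j$ there is a candidate set $\mathcal A_j$ whose category rewards are within $\mathcal O(2^{-j})$ of a baseline $b_j$. We ask a panel of candidates for pseudo rewards. If a panel member needs more data, it receives the round's pull. Otherwise we extrapolate from the panel and shrink the candidate set.

The inputs are $d,k,m\ge1$. We assume $dkm\le T/4$, since otherwise our regret bounds are trivial. Set
$$\varepsilon_0=\sqrt{\frac{dkm}{T}},\qquad J=\lfloor\log_2(1/\varepsilon_0)\rfloor,\qquad \Delta_j=2^{-j},\qquad \eta_j=\frac{\Delta_j\varepsilon_0}{dk},$$
$$L=\lceil\log_4(32d)\rceil,\qquad a=1000(L+1)^2\iota .$$
Then $\Delta_{J+1}\le\varepsilon_0\le\Delta_J$, $1\le J\le T$ and $4\le L+1\le T$.

---

**Algorithm 1** Panel-Bandit

1. **Initialization:** Set $w_{j,c}=1/N$ and draw the probes (Subsec. 4.1.1). For each $j\le J$, $0\le\ell\le L$ and $c\in[N]$, create a certifier $(j,\ell,c)$ for category $c$ with precision $2^{-\ell}\Delta_j$ (Subsec. 4.2).
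2. **for** each round $t$ **do**
3. &emsp;Set $\mathcal A_1=\mathcal C_t$ and $b_1=1/2$. Let $x$ be any available arm.
4. &emsp;**for** $j=1,\dots,J$ **do**
5. &emsp;&emsp;Compute the design $v$ on $\mathcal A_j$, and raise the weights of the skipped categories.
6. &emsp;&emsp;If no candidate is covered, go to line 10.
7. &emsp;&emsp;For each $(\ell,c)$ with $n_\ell(c)>0$, in lexicographic order, show $\mathcal X_{c,t}$ to certifier $(j,\ell,c)$. If it requests an arm, pull that arm, give it the reward, and **end the round**. Otherwise record its pseudo reward $\widetilde r_\ell(c)$.
8. &emsp;&emsp;If line 7 produced a report, let $x$ be the arm in the first one.
9. &emsp;&emsp;Compute $\widehat V_c$ by Eq. 1 for each covered $c$. Set $b_{j+1}=\max_c\widehat V_c$ and $\mathcal A_{j+1}=\{c\in\mathcal A_j\text{ covered}:\widehat V_c\ge b_{j+1}-9\Delta_j\}$.
10. &emsp;Pull $x$ and discard its reward.

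---

A round *completes* scale $j$ if it executes line 9 at that scale.

### 4.1 First Level: Category-level Recommendation

#### 4.1.1 Design and Panel

For $v\in[0,1]^{\mathcal A_j}$, let
$$\Sigma(v)=\Delta_j^2I+\sum_{u\in\mathcal A_j}v_u\phi_u\phi_u^\top .$$
We say that $v$ *covers* $c$ if $\phi_c^\top\Sigma(v)^{-1}\phi_c\le1$.

**Design.** Start from $v=0$ and scan $\mathcal A_j$ once, in increasing order. Whenever the current $v$ does not cover $c$, set $v_c=w_{j,c}$. The candidates that the final $v$ does not cover are *skipped*. For each of them, update
$$w_{j,c}\leftarrow\min\{1,(1+\eta_j)w_{j,c}\}.$$

**Panel.** Before play, draw for each $(j,c)$ an independent Poisson process of rate $a$ on $[0,1]$. Its points are called *probes*. Every probe starts at level $0$. For $\ell=1,\dots,L$, each probe at level $\ell-1$ is promoted to level $\ell$ by an independent coin of probability $1/4$.

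Given the design, let $n_\ell(c)$ count the probes of $(j,c)$ that lie in $[0,v_c]$ and have level at least $\ell$. The panel consists of the categories with $n_0(c)>0$. The same probes serve in all rounds, so the panel keeps returning to categories that have already been learned.

#### 4.1.2 Multilevel Estimation from Pseudo Rewards

Fix a covered category $c$. For $u\in\mathcal A_j$ and $0\le\ell\le L$, put
$$\alpha(u)=\phi_c^\top\Sigma(v)^{-1}\phi_u,\qquad \alpha_\ell(u)=\alpha(u)\,\mathbb I\{2^\ell|\alpha(u)|\le32\}.$$
With $\widetilde r_{-1}\equiv b_j$, the estimate is
$$\widehat V_c=b_j\sum_uv_u\alpha(u)+\sum_{\ell=0}^L\frac{4^\ell}{a}\sum_un_\ell(u)\,\alpha_\ell(u)\big(\widetilde r_\ell(u)-\widetilde r_{\ell-1}(u)\big).\tag{1}$$
The design and the estimates can be computed in polynomial time from the Gram matrix of the current representations.

**Remark 1** (Role of the levels). A worst-case bound on the extrapolated bias asks for pseudo rewards of precision about $\Delta_j/\sqrt d$. Learning the whole panel to that precision would take about $d$ times more pulls. In Eq. 1, a member of level $\ell$ costs $4^\ell$ times more and is $4^\ell$ times rarer, so all $L+1=\mathcal O(\log 2d)$ levels have the same budget.

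### 4.2 Second Level: Arm-level Recommendation

**Definition 1** (Certifier). A certifier for category $c$ with precision $\varepsilon$ is a deterministic algorithm that is shown $\mathcal X_{c,t}$ in some rounds. Each time, it either *requests* an arm and observes its reward, or *reports* an arm $x\in\mathcal X_{c,t}$ and a pseudo reward $\widetilde r$. It has *complexity* $k$ if, on every fixed subsequence of rounds, the following hold with probability at least $1-\delta$.

- **(C1)** Every report satisfies $|\widetilde r-V_{c,t}|\le\varepsilon$ and $h_A(x)\ge V_{c,t}-\varepsilon$.
- **(C2)** There are at most $k/\varepsilon^2$ requests, and the shortfalls $V_{c,t}-h_A(x)$ of the requested arms sum to at most $k/\varepsilon$.

We say that *the categories have complexity $k$* if such certifiers are available for every category and every precision $2^{-s}$ with integer $1\le s\le2T$. Lemma D.1 constructs them under Assumption 2.

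## 5 Theoretical Analysis

### 5.1 Preliminaries for Theoretical Analysis

**Definition 2** (Effective dimensions). The information gain of a list $z_1,\dots,z_n$, with repetitions allowed, is $\log_2\det(I+\sum_iz_iz_i^\top)$. Let $\gamma_C(n)$ be its maximum over lists of at most $n$ vectors $\phi(\nu_{c,t})$ from a *single round*. Let $\gamma_A\ge1$ be a known upper bound on it over lists of at most $T$ vectors $\psi_c(x)$ from a *single category*.

Under Assumption 2, the categories have complexity $k=\mathcal O(\gamma_A\log(KNT))$. For example, suppose that each category has at most $k_0$ distinct arms, with arbitrary means in $[0,1]$. One-hot features scaled by $\sqrt{k_0}$ then satisfy Assumption 2 with $\gamma_A=k_0\log_2(1+T)$.

### 5.2 Regret Analysis

**Theorem 5.1.** *Suppose that Assumption 1 holds and the categories have complexity $k\ge1$. Run Panel-Bandit with any $m\ge1$ and any integer $d\ge\max\{1,\gamma_C(T/(km))\}$. Then, for every $S\subseteq[N]$,*
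$$\mathbb E R(T)\le C\sqrt{dkmT}\,\Big(\log^3(2d)+\frac{|S|}{m}\Big)\log^2(NT)+131\sum_{t=1}^T\mathrm{gap}_t(S).$$
*The expected number of categories opened in any round is at most $1+4adJ=\widetilde{\mathcal O}(d)$.*

The proof is in Appendix A. If some $m$ categories are sufficient, the regret is $\widetilde{\mathcal O}(\sqrt{dkmT})$. If the size $m^*$ of the smallest sufficient set is unknown, the choice $m=1$ still gives $\widetilde{\mathcal O}(m^*\sqrt{dkT})$. The last term allows a small set of nearly optimal categories to replace a large set of exactly optimal ones.

Learning the categories separately gives $\widetilde{\mathcal O}(\sqrt{NkT})$. Theorem 5.1 improves on this when $N\gg dm$, and it can give sublinear regret even when $N\gg T$.

**Remark 2** (Neural tangent kernel). On the unit sphere of $\mathbb R^p$, the tangent kernel of a fully connected ReLU network has information gain $\widetilde{\mathcal O}(n^{1-1/p})$ for fixed $p$ and depth (Kassraie & Krause, 2022). The constant coordinate adds at most $\log_2(1+n)$. So if the category-level function has norm at most one in this RKHS and $m$ categories are sufficient, the regret is $\widetilde{\mathcal O}\big((km)^{1/(2p)}T^{1-1/(2p)}\big)$. This statement concerns the kernel, and we do not analyze training at finite width.

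### 5.3 Lower Bound

**Theorem 5.2.** *Let $q=\lceil4\log_2T\rceil+6$. Let $d_0\ge16\ln(4T)$, $k_0\ge q$ and $m\ge1$ be integers with $d_0k_0m\le T$. For every algorithm, even one that opens all categories, there is an instance with standard Gaussian noise and $N=4mT$ such that:*

- *the representations are unit vectors in $\mathbb R^{d_0}$, and Assumption 1 holds with $\phi(\nu)=(1,\nu)$ and constant $\theta_t$;*
- *each category has at most $k_0$ distinct arms, and some $m$ categories are sufficient;*
- *the regret satisfies*
$$\mathbb E R(T)\ge\frac{\sqrt{d_0k_0mT}}{16\,q^3\sqrt{\ln(4T)}}.$$

The proof is in Appendix B. On instances with the first two properties, $\gamma_C(T)\le(d_0+1)\log_2(1+2T)$ and $k=\widetilde{\mathcal O}(k_0)$. In the stated parameter range, the two theorems therefore determine the minimax regret of this class:
$$\widetilde\Theta\big(\sqrt{d_0k_0mT}\big).$$

### 5.4 General Category-level Classes

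The eluder dimension $\dim_E(\mathcal G,\varepsilon)$ of Russo & Van Roy (2013) is the greatest length of a sequence $\nu_1,\nu_2,\dots$ with the following property for some $\varepsilon'\ge\varepsilon$. For each $i$ there are $g,g'\in\mathcal G$ with $|g-g'|(\nu_i)>\varepsilon'$ and $\sum_{i'<i}(g-g')^2(\nu_{i'})\le\varepsilon'^2$.

**Theorem 5.3.** *Let $\mathcal G$ be a known finite class. Suppose that for each $t$ some $g_t\in\mathcal G$ satisfies $V_{c,t}=g_t(\nu_{c,t})$ for all $c\in\mathcal C_t$, and that the categories have complexity $k\ge1$. Put $d=1+\dim_E(\mathcal G,T^{-1/2})$. Then, for any $m\ge1$, a variant of Panel-Bandit satisfies the regret bound of Theorem 5.1 with $k$ replaced by $k\ln(3|\mathcal G|)$.*

The proof is in Appendix E.

## 6 Conclusion

Category rewards are never observed, yet a model for them can replace the exploration of almost all categories when few are ever optimal. For affine models, in the parameter range of Theorem 5.2, the minimax regret is $\sqrt{dkmT}$ up to logarithms. Our upper bounds need arm sets fixed in advance and known values of $d$ and $k$. The optimal dependence on $m$ also needs $m$ as an input. We leave open whether these requirements can be removed, and what the rate is for deeper hierarchies.

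## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. SIAM J. Comput., 2009.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multilevel randomization. Winter Simulation Conference, 2015.
- R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.
- M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
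- M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- S. Heinrich. Monte Carlo complexity of global solution of integral equations. J. Complexity, 1998.
- J. Hong, B. Kveton, S. Katariya, M. Zaheer, M. Ghavamzadeh. Deep hierarchy in bandits. ICML, 2022.
- P. Kassraie, A. Krause. Neural contextual bandits without regret. AISTATS, 2022.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields, 1999.
- L. Li, W. Chu, J. Langford, R. Schapire. A contextual-bandit approach to personalized news article recommendation. WWW, 2010.
- L. Li, M. Littman, T. Walsh. Knows what it knows: a framework for self-aware learning. ICML, 2008.
- H. Luo, M. Zhang, P. Zhao, Z.-H. Zhou. Corralling a larger band of bandits. COLT, 2022.
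- D. Maran, C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.
- A. Pacchiano et al. Model selection in contextual stochastic bandit problems. NeurIPS, 2020.
- Y. Qi, Y. Zhou, Y. Ban, A. Stewart, C. Ruan, J. He, S. K. Prasad, H. Wang, J. He. Bi-level hierarchical neural contextual bandits for online recommendation. TMLR, OpenReview k3XsA75SGv.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- R. Sen et al. Top-$k$ eXtreme contextual bandits with arm hierarchy. ICML, 2021.
- M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
- D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. ICML, 2020.

## A Proof of the Regret Bound (Theorem 5.1)

The proof uses Lemmas C.1–C.3.

**The good event.** Let $\mathcal E$ be the event that:

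1. all certifiers satisfy (C1) and (C2);
2. the panel is nonempty whenever some candidate is covered;
3. none of the exceptional events of Lemma C.3 occurs.

By Lemma C.1(c), item 1 fails with probability at most $NJ(L+1)\delta$. By Lemmas C.1(a) and C.2(b), item 2 fails with probability at most $TJe^{-3a/4}\le TJ\delta$. Item 3 fails with probability at most $4TJN(L+1)\delta$. Hence $\mathbb P(\mathcal E^c)\le6NT^3\delta\le1/T$, and $\mathcal E^c$ contributes at most $1$ to the expected regret.

On $\mathcal E$, every candidate set that is formed satisfies
$$|V_c-b_j|\le32\Delta_j\quad\text{for all }c\in\mathcal A_j.\tag{2}$$
This is clear for $j=1$. If it holds at a completed scale $j$, Lemma C.3 gives $|\widehat V_c-V_c|\le4\Delta_j$ for all covered $c$. Thus $|V_c-b_{j+1}|\le13\Delta_j\le32\Delta_{j+1}$ on $\mathcal A_{j+1}$, which proves Eq. 2 by induction. Moreover, a covered category removed in line 9 satisfies
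$$V_c<b_{j+1}-5\Delta_j\le V_t^*-\Delta_j.\tag{3}$$

**One round.** Work on $\mathcal E$. A round with $S\cap\mathcal C_t=\emptyset$ has regret at most $\mathrm{gap}_t(S)$. In any other round, let $c^\circ$ be a best category in $S\cap\mathcal C_t$. Let $j$ be the largest index such that $\mathcal A_j$ is formed and contains $c^\circ$. Let $s_t$ be the shortfall of the pulled arm if it was requested, and $0$ otherwise. We claim that
$$V_t^*-h_A(x_t)\le\mathrm{gap}_t(S)+130\Delta_j+s_t.\tag{4}$$

This is trivial for $j=1$. If $j\ge2$, scale $j-1$ was completed with a nonempty panel. The pulled arm was therefore requested or reported at a scale at least $j-1$, by a category in $\mathcal A_{j-1}$. By Eq. 2, the reward of that category is within $64\Delta_{j-1}=128\Delta_j$ of $V_{c^\circ}$. A reported arm loses at most $\Delta_{j-1}=2\Delta_j$ more, and a requested arm loses $s_t$ more. This proves Eq. 4.

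**Summation.** We bound the terms $130\Delta_j$ according to the reason why $j$ is largest.

*Case 1: $j=J+1$.* These rounds contribute at most $130\varepsilon_0T$.

*Case 2: $c^\circ$ is covered and then removed in line 9.* By Eq. 3, $\Delta_j\le\mathrm{gap}_t(S)$. These rounds contribute at most $130\sum_t\mathrm{gap}_t(S)$.

*Case 3: $c^\circ$ is skipped at scale $j$.* We have $\Delta_j/\eta_j=dk/\varepsilon_0=\varepsilon_0T/m$. By Lemma C.2(c), these rounds contribute at most
$$\sum_{j\le J}130\Delta_j|S|\,\frac{1+2\ln N}{\eta_j}=130J(1+2\ln N)\frac{|S|}{m}\varepsilon_0T.$$

*Case 4: $c^\circ$ is covered, and a request at scale $j$ ends the round.* Charge $130\Delta_j$ to the requesting certifier. Also charge every shortfall $s_t$, from any of the four cases, to the certifier that made the request. By (C2), certifier $(j,\ell,c)$ is charged at most
$$130\Delta_j\frac{k4^\ell}{\Delta_j^2}+\frac{k2^\ell}{\Delta_j}\le\frac{131k4^\ell}{\Delta_j}.$$

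This certifier is used only if $(j,c)$ has a probe of level at least $\ell$ below the final value of $w_{j,c}$. The final weights at scale $j$ are independent of the probes of that scale, by Lemma C.1(a). So by Lemma C.2(c), the expected number of certifiers used at $(j,\ell)$ is at most $a4^{-\ell}(1+4d\eta_jT)$. Since $k/\Delta_j\le k/\varepsilon_0\le\varepsilon_0T$, the expected total charge on $\mathcal E$ is at most
$$131a(L+1)\sum_{j\le J}\Big(\frac{k}{\Delta_j}+4\varepsilon_0T\Big)\le655\,a(L+1)J\varepsilon_0T.$$

Now sum Eq. 4 over rounds. The regret bound follows from $\varepsilon_0T=\sqrt{dkmT}$, $J\le\log_2T$ and $a(L+1)=\mathcal O(\log^3(2d)\log(NT))$.

Finally, a round opens one category in line 3 and at most $\sum_un_0(u)$ at each scale. By Lemmas C.1(a) and C.2(a), this sum has expectation at most $4ad$. ∎

## B Proof of the Lower Bound (Theorem 5.2)

In each suboptimal category, the arm means will be the projections of a randomly rotated regular polygon. The rotation determines the largest mean but has almost no effect on the law of the rewards.

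**Representations and schedule.** Put $M=4T$ and $\varrho=\sqrt{4\ln M/d_0}\le1/2$. There are unit vectors $u_1,\dots,u_M\in\mathbb R^{d_0}$ with $|\langle u_i,u_{i'}\rangle|\le\varrho$ for $i\ne i'$. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2/M^2$.

Let $z=\lfloor k_0/q\rfloor\ge k_0/(2q)$. The rounds cycle through the cells $(b,s)\in[m]\times[z]$. Each cell occurs at most $n=\lceil T/(mz)\rceil$ times, where
$$d_0q\le n\le\frac{4Tq}{mk_0}.$$
In cell $(b,s)$, the available categories are $(b,i)$ for $i\in[M]$. Category $(b,i)$ has representation $u_i$ and shows the $q$ arms $(b,i,s,y)$, $y\in\mathbb Z_q$. It thus has $zq\le k_0$ arms in total.

**Rewards.** Set
$$\rho=(nq)^{-1/2},\qquad\omega=\rho\sin^2\frac{\pi}{2q},\qquad D=\frac{\omega}{\varrho}.$$
Then $\rho\le1/(q\sqrt{d_0})\le1/4$ and $D\le\pi^2/(8q^3)\le1/4$. Draw $i^*$ uniformly from $[M]$ and define
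$$h_C(\nu)=\tfrac12+\rho-\omega+D\langle u_{i^*},\nu\rangle.$$
Its coefficient vector has norm at most $1$.

Give every arm of each category $(b,i^*)$ the mean $h_C(u_{i^*})$. For $i\ne i^*$,
$$h_C(u_i)-\tfrac12\in[\rho-2\omega,\rho]=[\rho\cos(\pi/q),\rho],$$
so $h_C(u_i)=\frac12+\rho\cos\chi_i$ for some $\chi_i\in[0,\pi/q]$. Independently for each $(b,i,s)$ with $i\ne i^*$, draw an angle $\varphi$ uniformly from $\{\chi_i+2\pi y/q:y\in\mathbb Z_q\}$. Give arm $(b,i,s,y)$ the mean
$$\tfrac12+\rho\cos(\varphi+2\pi y/q).$$

The maximum over $y$ is exactly $h_C(u_i)$. So Assumption 1 holds, all means lie in $[0,1]$, and the $m$ categories $(b,i^*)$ are sufficient. Every pull outside them has regret at least $D-\omega\ge D/2$.

**Indistinguishability.** For each $(b,i,s)$, generate in advance a table of $n$ rewards for each of its $q$ arms. Let $p_\varphi$ be the density of a table with angle $\varphi$, relative to the law $\mathcal N(\frac12\mathbf 1,I)$. The centered mean vectors for angles $\varphi,\varphi'$ have inner product
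$$n\rho^2\cdot\frac q2\cos(\varphi-\varphi')=\tfrac12\cos(\varphi-\varphi').$$
Hence, in $L^2$ of that law, $\langle p_\varphi,p_{\varphi'}\rangle=F(\varphi-\varphi')$, where $F(x)=\exp(\frac12\cos x)$.

Let $\bar p_i$ be the average of $p_\varphi$ over the $q$ angles allowed for $i$, and let $\bar p$ be its average over the whole circle. Expanding the square gives
$$\|\bar p_i-\bar p\|_2^2=\frac1q\sum_{y\in\mathbb Z_q}F\Big(\frac{2\pi y}{q}\Big)-\frac1{2\pi}\int_0^{2\pi}F(x)\,dx.$$
The two averages agree on $\cos^rx$ for every $r<q$. The power series of $F$ therefore bounds the difference by $2\sum_{r\ge q}2^{-r}/r!\le2^{-q}$. So the total variation distance between the two laws is at most $2^{-q/2}/2\le1/(16T^2)$.

**Coupling.** Consider a reference experiment in which all tables are drawn independently from $\bar p$. It is independent of $i^*$, and the algorithm pulls arms with at most $T$ different indices $i$. It therefore avoids $i^*$ with probability at least $3/4$.

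There are at most $mzM\le4T^2$ tables. Given $i^*$, we can couple the two experiments so that all tables with $i\ne i^*$ agree with probability at least $3/4$. The representations and arm labels are the same in both. Thus, in the true experiment, the algorithm avoids $i^*$ with probability at least $1/2$, and its average regret is at least $TD/4$. Finally,
$$D\ge\frac{\rho}{q^2}\sqrt{\frac{d_0}{4\ln M}}\ge\frac1{4q^3}\sqrt{\frac{d_0k_0m}{T\ln M}}.$$
Some realization of $i^*$ and the angles has regret at least the average. ∎

## C Bounding Errors for the Category-level Model

Give each certifier its own independent table of rewards, indexed by round and arm, and read each requested reward from that table. This does not change the law of the interaction. The *randomness of scale $j$* consists of its Poisson processes, promotion coins and tables.

**Lemma C.1** (Independence).

*(a) The rounds that reach scale $j$, and their candidate sets, baselines, designs and weights at that scale, are determined by the randomness of the scales below $j$. Given that randomness, in each such round the vectors $(n_\ell(u))_\ell$ are independent over $u$, and $n_\ell(u)$ is Poisson with mean $a4^{-\ell}v_u$.*

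*(b) For $\ell\ge1$, the coins for promotion to level $\ell$ at scale $j$ are independent of everything done, in all rounds, up to and including level $\ell-1$ of that scale.*

*(c) The set of rounds in which a certifier is consulted is independent of its own table.*

**Proof.** List the steps of a round in their fixed order. At each scale, these are the design and weight update, the certifiers in lexicographic order, and the elimination. The only states carried between rounds are the weights and the certifier states, and each is changed only by its own step. Whether a step is executed, and its input, depend only on earlier steps of that round and, for a certifier of level $\ell$, on $n_\ell$.

By induction on the round, the whole history of a step is therefore a function of the randomness used by that step and by the steps before it in the list. The Poisson processes of scale $j$ are first used after its design. The coins for level $\ell$ are first used after level $\ell-1$. A table is used only by its own certifier. These facts give the three independence claims, and Poisson thinning gives the law in (a). ∎

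**Lemma C.2** (Design). *At every scale $j$:*

*(a) $\|v\|_1\le4d$ in every round;*

*(b) $\|v\|_1\ge3/4$ if some candidate is covered;*

*(c) each category is skipped in at most $(1+2\ln N)/\eta_j$ rounds, and $\sum_cw_{j,c}\le1+4d\eta_jT$ at all times.*

**Proof.** (a) Number the categories with positive $v$ in scan order. Let $\Sigma_i$ be the matrix just before category $i$ is added, and let $y_i=\Sigma_i^{-1}\phi_i$. Since $i$ was not covered at that time, $\langle y_i,\phi_i\rangle=y_i^\top\Sigma_iy_i>1$. Hence
$$\langle y_i,\phi_i\rangle^2>\Delta_j^2\|y_i\|^2+\sum_{i'<i}v_{i'}\langle y_i,\phi_{i'}\rangle^2.$$

Select each $i$ independently with probability $v_i/2$. Call $i$ *good* if it is selected and
$$\sum_{\text{selected }i'<i}\langle y_i,\phi_{i'}\rangle^2\le\sum_{i'<i}v_{i'}\langle y_i,\phi_{i'}\rangle^2.$$
By Markov's inequality, $i$ is good with probability at least $v_i/4$. Fix an outcome with at least $\|v\|_1/4$ good indices.

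For good $i$, let $G_i=\Delta_j^2I+\sum_{\text{good }i'<i}\phi_{i'}\phi_{i'}^\top$. Then $y_i^\top G_iy_i<\langle y_i,\phi_i\rangle^2$, so $\phi_i^\top G_i^{-1}\phi_i>1$ by Cauchy–Schwarz. Each good index thus more than doubles the determinant.

Suppose there were $d$ good indices. Listing each of the first $d$ exactly $4^j$ times would give a list of length at most $d/\varepsilon_0^2=T/(km)$ with information gain above $d$. This contradicts the choice of $d$. So $\|v\|_1/4<d$.

(b) Let $e$ be the unit vector of the constant coordinate. If $c$ is covered, Cauchy–Schwarz gives
$$1=\langle e,\phi_c\rangle^2\le e^\top\Sigma(v)e=\Delta_j^2+\|v\|_1\le\tfrac14+\|v\|_1.$$

(c) Covering is monotone in $v$, so a skipped category has $v_c=w_{j,c}$. Its weight is below $1$, because $v_c=1$ would cover it. It is therefore skipped at most $1+\ln N/\ln(1+\eta_j)\le(1+2\ln N)/\eta_j$ times. The total weight starts at $1$ and grows by at most $\eta_j\|v\|_1\le4d\eta_j$ per round. ∎

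We use Bernstein's inequality for Poisson sums. Let $Y=\sum_ug_un_u$, where the $n_u$ are independent Poisson variables and $|g_u|\le B$. With probability at least $1-2\delta$,
$$|Y-\mathbb EY|\le\sqrt{2\iota\operatorname{Var}Y}+B\iota.\tag{5}$$
If all $g_u\ge0$, then $\operatorname{Var}Y\le B\,\mathbb EY$, and Eq. 5 implies
$$Y\le2\,\mathbb EY+2B\iota.\tag{6}$$

**Lemma C.3** (Estimation). *Fix $t,j,c$. Outside an event of probability at most $4(L+1)\delta$, the following holds. If round $t$ completes scale $j$, $c$ is covered, Eq. 2 holds at that scale, and all its reports satisfy (C1), then $|\widehat V_c-V_c|\le4\Delta_j$.*

**Proof.** Condition on the randomness of the earlier scales. We may assume that scale $j$ is reached, that $c$ is covered and that Eq. 2 holds. Write $\Delta=\Delta_j$ and $\Sigma=\Sigma(v)$. Note that $a\ge16000\iota$ and
$$\sum_uv_u\alpha(u)^2=\phi_c^\top\Sigma^{-1}(\Sigma-\Delta^2I)\Sigma^{-1}\phi_c\le1.\tag{7}$$

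Define
$$P_{-1}[f]=\sum_uv_uf(u),\qquad P_\ell[f]=\frac{4^\ell}a\sum_un_\ell(u)f(u)\quad(\ell\ge0).$$
Put $\alpha_{-1}=\alpha$, $\alpha_{L+1}=0$ and $e_\ell(u)=V_u-\widetilde r_\ell(u)$. Under the hypotheses, $|e_{-1}|\le32\Delta$, and $|e_\ell(u)|\le2^{-\ell}\Delta$ whenever $\ell\ge0$ and $n_\ell(u)>0$.

Eq. 1 reads $\widehat V_c=P_{-1}[\alpha(V-e_{-1})]+\sum_{\ell=0}^LP_\ell[\alpha_\ell(e_{\ell-1}-e_\ell)]$. Summation by parts gives
$$\widehat V_c-V_c=\underbrace{P_{-1}[\alpha V]-V_c}_{I_1}+\underbrace{\sum_{\ell=0}^L(P_\ell-P_{\ell-1})[\alpha_\ell e_{\ell-1}]}_{I_2}-\underbrace{\sum_{\ell=-1}^LP_\ell[(\alpha_\ell-\alpha_{\ell+1})e_\ell]}_{I_3}.$$

*Term $I_1$.* By Assumption 1, $I_1=-\Delta^2\phi_c^\top\Sigma^{-1}\theta_t$. Since $c$ is covered and $\Sigma\succeq\Delta^2I$, we have $|I_1|\le\Delta$.

*Term $I_2$, level $0$.* This is a centered Poisson sum with coefficients at most $1024\Delta/a$ in absolute value. By Eq. 7, its variance is at most $1024\Delta^2/a$. By Eq. 5, its absolute value is at most
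$$32\Delta\sqrt{2\iota/a}+1024\Delta\iota/a\le0.43\Delta.$$

*Term $I_2$, level $\ell\ge1$.* Let $Q_\ell=\sum_un_{\ell-1}(u)4^\ell\alpha_\ell(u)^2$. Its coefficients are at most $1024$, and its mean is at most $4a$. By Eq. 6, $Q_\ell\le8a+2048\iota\le9a$.

Put $\beta_u=4^\ell\alpha_\ell(u)e_{\ell-1}(u)/a$ if the round gets through level $\ell-1$, and $\beta_u=0$ otherwise. The term equals $\sum(\xi-\frac14)\beta_u$. The sum runs over the probes counted by $n_{\ell-1}$, where $u$ is the probe's category and $\xi\in\{0,1\}$ is its promotion coin.

By Lemma C.1(b), these coins are independent of the coefficients. Hoeffding's inequality therefore bounds the absolute value of the term, with probability at least $1-2\delta$, by $\big(\frac\iota2\sum_un_{\ell-1}(u)\beta_u^2\big)^{1/2}$. This step does not require accurate reports. When they are accurate,
$$\sum_un_{\ell-1}(u)\beta_u^2\le\frac{4\Delta^2Q_\ell}{a^2}\le\frac{36\Delta^2}{a}.$$
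The $L$ levels together then contribute at most $L\Delta\sqrt{18\iota/a}\le0.14\Delta$.

*Term $I_3$.* We have $|\alpha_{-1}-\alpha_0|\le\alpha^2/32$. By Eq. 7, the summand $\ell=-1$ is at most $\Delta$ in absolute value.

For $u$ with $|\alpha(u)|\le32$, let $\ell(u)$ be the largest $\ell\le L$ with $2^\ell|\alpha(u)|\le32$. The remaining summands are together bounded by $\Delta Y$, where
$$Y=\frac1a\sum_{u:\,|\alpha(u)|\le32}n_{\ell(u)}(u)\,2^{\ell(u)}|\alpha(u)|.$$
This is a Poisson sum with coefficients at most $32/a$. Maximality of $\ell(u)$ gives $2^{-\ell(u)}\le|\alpha(u)|/16+2^{-L}$. By Eq. 7, Cauchy–Schwarz and Lemma C.2(a),
$$\mathbb EY\le\frac1{16}\sum_uv_u\alpha(u)^2+2^{-L}\sum_uv_u|\alpha(u)|\le\frac1{16}+2^{-L}\sqrt{4d}\le\frac1{16}+\frac1{\sqrt8}.$$
Eq. 6 now gives $Y\le0.84$.

The total error is at most $(1+0.43+0.14+1+0.84)\Delta\le4\Delta$. We used $2(L+1)$ inequalities, each failing with probability at most $2\delta$. ∎

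## D Bounding Errors for the Arm-level Model

The following construction adapts the staged elimination of Auer (2002) and Valko et al. (2013) to Definition 1.

**Lemma D.1.** *Under Assumption 2, the categories have complexity $k=32\beta^2\gamma_A$, where $\beta=1+\sqrt{2\ln(6KT^2/\delta)}$.*

**Proof.** Fix the category and the precision $\varepsilon$, and write $\psi=\psi_c$. The certifier has stages $s=1,\dots,s^*$, where $2^{-s^*}=\varepsilon/2$, so $s^*\le3T$. Each stage stores its own observations $(x_i,r_i)$ and forms
$$\Lambda_s=I+\sum_i\psi(x_i)\psi(x_i)^\top,\qquad\widehat h_s(x)=\psi(x)^\top\Lambda_s^{-1}\sum_i\psi(x_i)r_i.$$

When consulted, it starts from $Y_1=\mathcal X_{c,t}$. At stage $s$, if some $x\in Y_s$ has $\beta\|\psi(x)\|_{\Lambda_s^{-1}}>2^{-s}$, it requests the first such arm and stores the result at stage $s$. Otherwise it sets
$$Y_{s+1}=\{x\in Y_s:\widehat h_s(x)\ge\max\nolimits_{Y_s}\widehat h_s-2^{1-s}\}.$$
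If it passes all stages, it reports a maximizer of $\widehat h_{s^*}$ on $Y_{s^*}$ together with the maximum value.

Give each stage a separate reward table. On a fixed subsequence of rounds, the arms stored at stage $s$ depend only on the tables of earlier stages. Given those tables, the error $\widehat h_s(x)-h_A(x)$ is a sub-Gaussian variable with parameter $\|\psi(x)\|_{\Lambda_s^{-1}}$, plus a bias of at most that size. By a union bound, with probability at least $1-\delta$,
$$|\widehat h_s(x)-h_A(x)|\le\beta\|\psi(x)\|_{\Lambda_s^{-1}}$$
for all rounds, stages and displayed arms.

On this event a best arm is never eliminated, and every arm in $Y_s$ has shortfall at most $8\cdot2^{-s}$. At the last stage all estimates have error at most $\varepsilon/2$, which gives (C1).

A request at stage $s$ raises $\log_2\det\Lambda_s$ by at least $\log_2(1+4^{-s}/\beta^2)\ge4^{-s}/\beta^2$. So stage $s$ makes at most $\beta^2\gamma_A4^s$ requests. Summing over stages gives at most $\frac{16}3\beta^2\gamma_A/\varepsilon^2$ requests, with total shortfall at most $32\beta^2\gamma_A/\varepsilon$. This is (C2). ∎

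## E Proof for General Classes (Theorem 5.3)

Make three changes to Algorithm 1.

1. Use $k'=k\ln(3|\mathcal G|)$ in place of $k$ when defining $\varepsilon_0$ and $\eta_j$, and set $a=8192(\iota+\ln|\mathcal G|)$. As before, we may assume $dk'm\le T/4$.
2. Say that $v$ covers $c$ if $\|v\|_1\ge3/4$ and all $g,g'\in\mathcal G$ with $\sum_uv_u(g-g')^2(\nu_u)\le\Delta_j^2$ satisfy $|g-g'|(\nu_c)\le\Delta_j$.
3. Set $\widehat V_c=\widehat g(\nu_c)$. Here $\widehat g$ is the first member of $\mathcal G$ that is within $32\Delta_j$ of $b_j$ on $\mathcal A_j$ and within $2^{-\ell}\Delta_j$ of every report $\widetilde r_\ell(u)$. If there is none, use a fixed member.

Lemma C.1 is unchanged. Covering is still monotone, and $v_c=1$ still covers $c$. So Lemma C.2(b) holds, and (c) follows from (a).

For Lemma C.2(a), the categories added while $\|v\|_1<3/4$ have total weight below $2$. Each later one has a witness $f_i=g-g'$ with $|f_i(\nu_i)|>\Delta_j$ and $\sum_{i'<i}v_{i'}f_i(\nu_{i'})^2\le\Delta_j^2$. Apply the random selection to these later categories, with $f_i(\nu_{i'})$ in place of $\langle y_i,\phi_{i'}\rangle$. The good indices form an eluder sequence at scale $\Delta_j\ge T^{-1/2}$. Hence $\|v\|_1\le2+4(d-1)\le4d$.

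It remains to replace Lemma C.3. Condition on the earlier scales, assume Eq. 2, and write $\Delta=\Delta_j$. When the reports are accurate, the true function $g_t$ passes the tests in item 3.

Fix $g\in\mathcal G$ within $32\Delta$ of $b_j$ on $\mathcal A_j$. Put $E(u)=|g(\nu_u)-V_u|\le64\Delta$, and suppose that $\sum_uv_uE(u)^2>\Delta^2$. The categories with $E(u)\le2^{1-L}\Delta$ contribute at most $4d\cdot4^{1-L}\Delta^2\le\Delta^2/2$ to this sum.

For every other $u$, let $\ell(u)\le L$ be the least $\ell\ge0$ with $E(u)>2^{1-\ell}\Delta$. Then $2^{-\ell(u)}\ge E(u)/(64\Delta)$, and an accurate report from $u$ at level $\ell(u)$ excludes $g$. The probability that $n_{\ell(u)}(u)=0$ for all these $u$ is
$$\exp\Big(-a\sum_uv_u4^{-\ell(u)}\Big)\le e^{-a/8192}=\frac{\delta}{|\mathcal G|}.$$
So, outside an event of probability $\delta$, a completed scale with accurate reports has $\sum_uv_u(\widehat g-g_t)^2(\nu_u)\le\Delta^2$. Every covered $c$ then satisfies $|\widehat V_c-V_c|\le\Delta$.

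Appendix A now applies with $\varepsilon_0T=\sqrt{dk'mT}$. The certifiers still have complexity $k$, so the charge in Case 4 is at most $655\,a(k/k')(L+1)J\varepsilon_0T$. Since $ak/k'=\mathcal O(\iota)$, the stated bound follows. ∎
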